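# What a Safe Policy Ratio Buys: The Exact Guaranteed Return of Task Policies in Model-Free RL

Claude

*Autonomous unpublished manuscript*

## Abstract

SPoRt certifies a task policy by keeping its action density below $\alpha$ times that of a safe base policy. Over $T$ steps, this multiplies the probability of violating a property by at most $\alpha^T$. We ask what return the user is guaranteed in exchange. Given only the distribution of the base policy's return, averaged over environment noise, we determine the largest return that is attainable under the ratio constraint in every environment and at every episode length. We do so for every prescribed factor $M$ on the violation probability, and one pass over the return histogram computes the whole trade-off. The trade-off saturates at $M=\alpha$: everything that the policy ratio guarantees is available at a safety cost of $\alpha$, rather than $\alpha^T$. We also show that one greedy step on a transformed critic attains the guaranteed return, and we give a data-driven bound whose error does not depend on $T$.

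## 1 Introduction

Reinforcement Learning (RL) is often used to adapt a controller that is already trusted. In safety-critical settings, the adapted policy should inherit the guarantees of the original. Cloete et al. [2025] achieve this without a model. Their method, SPoRt, bounds the violation probability of a base policy by $\epsilon_{\rm base}$ using the scenario approach [Campi and Garatti, 2018]. It then deploys only policies with $\pi/\pi_{\rm base}\le\alpha$, which violate the property with probability at most $\epsilon_{\rm base}\alpha^T$. Thus the cost of raising $\alpha$ is bounded before training, while the benefit is measured afterwards. The base rollouts also record returns, however. How much improvement do those returns guarantee?

Classical improvement bounds [Kakade and Langford, 2002; Schulman et al., 2015] assess a given candidate policy through its advantages. Ao et al. [2026] prove monotone improvement under bounded policy ratios, but their gain is an expectation over the states visited by the new policy. In a deterministic environment, the best return under a ratio constraint is an iterated conditional value-at-risk (CVaR). Iancu et al. [2015] compare iterated and static risk measures on a given scenario tree and show that neither need dominate the other. In our setting the tree is unknown.

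The closest bounds come from cryptography. Mahloujifar et al. [2018] raise the mean $\bar x$ of any $[0,1]$-valued function of independent inputs by $p\operatorname{Var}/(1+p\bar x)$, using a resetting attack whose per-step ratio is at most $1+p\le2$. The half-space sources of Reingold et al. [2004] give good outcomes $\alpha$ times the weight of the others. Optimizing the threshold yields an expectile of the return [Bellini et al., 2014]. Neither bound is sharp under a maximum policy ratio, and to our knowledge the exact guarantee has not been determined.

We contribute the following:

1. The exact guaranteed return for every bounded return distribution, policy ratio $\alpha$ and violation factor $M$, and its saturation at $M=\alpha$ (Section 3).
2. An explicit policy that attains the guaranteed return in one improvement step (Section 4).
3. A bound computed from base rollouts, with error independent of the episode length (Section 5).

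Section 6 compares the result with the earlier bounds. Section 7 discusses its limits and shows that it requires non-Gaussian task policies. All proofs are in the appendices.

## 2 Models, Policies and Returns

We consider an unknown Markov Decision Process (MDP) with a Borel state space, actions in $\mathbb R^d$, bounded rewards and episodes of $T$ steps. We write $R$ for the total reward and $J(\pi)$ for its expectation under a policy $\pi$.

As in SPoRt, the base policy is a nondegenerate Gaussian:
$$a_t=\mu_{\rm base}(s_t)+\sigma_{\rm base}(s_t)\,\xi_t .$$
The $\xi_t$ are independent standard normal vectors, and each can be recovered from $(s_t,a_t)$. We call $\xi=(\xi_0,\dots,\xi_{T-1})$ the *seed*. Expectations $\mathbb E$ are taken under the base policy. Task policies may depend on the history $h_t$ and need not be Gaussian.

**Definition 1.** For $\alpha>1$ and $M\ge1$, let $\Pi_{\alpha,M}$ be the set of policies satisfying, almost surely,
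$$\frac{\pi(a_t\mid h_t)}{\pi_{\rm base}(a_t\mid s_t)}\le\alpha\ \text{ for all }t,\qquad\quad \prod_{t=0}^{T-1}\frac{\pi(a_t\mid h_t)}{\pi_{\rm base}(a_t\mid s_t)}\le M .$$
Let $\Pi_\alpha$ be the set defined by the first condition alone.

The product is the likelihood ratio of the trajectory. The second condition therefore says exactly that every property of trajectories is violated at most $M$ times as often as under the base policy. SPoRt's certificate is the statement $\Pi_\alpha=\Pi_{\alpha,\alpha^T}$.

Variation in $R$ that comes from the environment alone cannot be exploited, so we average it out.

**Definition 2.** The *seed return* is $X=\mathbb E[R\mid\xi]$, and its law is the *return profile*. For a law $F$ with bounded support, the *guaranteed return* is
$$\Gamma_{\alpha,M}(F)=\inf\ \sup_{\pi\in\Pi_{\alpha,M}}J(\pi),$$
where the infimum is over all MDPs, episode lengths and base policies with return profile $F$.

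If the initial state and the transitions are deterministic, then $X=R$. Otherwise $X$ is estimated by replaying a seed several times. We use the same letter for a law and its distribution function.

## 3 The Return Guaranteed by a Policy Ratio

We begin with a profile of finite support, such as a histogram. Algorithm 1 moves its mass into a *pool*, working inwards from both ends. The pool has a mass $m$ and a *level* $w$. All mass outside the pool lies at values of at least $w$.

> **Algorithm 1: Pooling**
>
> **Input:** $\alpha$, and values $x_1<\dots<x_K$ with probabilities $f_1,\dots,f_K>0$.
>
> 1. Set $w\leftarrow x_1$, $m\leftarrow0$ and $q_i\leftarrow f_i$ for all $i$.
> 2. *Absorb.* If $w=x_i$ for some $i$, set $m\leftarrow m+q_i$ and $q_i\leftarrow0$.
> 3. If $m=1$, return $w^*=w$. Otherwise let $i$ and $j$ be the least and greatest indices with mass outside the pool.
> 4. *Lift.* Transfer mass continuously from $q_j$ to $m$, raising $w$ so that $m^\alpha(x_j-w)$ stays constant. When $q_j=0$ or $w=x_i$, go to step 2.

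There are at most $K-1$ lifts, and each has a closed form. For $w\in[x_1,w^*]$, define
$$D(w)=\sum_i q_i\,(x_i-w),$$
using the masses $q_i$ that remain when the level is $w$. Absorption does not change this sum.

**Theorem 1.** *For every finitely supported $F$,*
$$\Gamma_{\alpha,M}(F)=\min_{x_1\le w\le w^*}\{\,w+M\,D(w)\,\}.\tag{1}$$
*If $M<\alpha$, the minimum is attained at the first level where the pool mass reaches $(1-1/M)/(1-1/\alpha)$. If $M\ge\alpha$, the minimum equals $w^*$. The infimum in Definition 2 is approached by deterministic MDPs with one action dimension.*

The least favourable MDP runs the algorithm backwards. It offers high rewards through a long sequence of rare exits, each of which can be made only $\alpha$ times more likely. It offers a low reward only when that reward equals the value of continuing, so that avoiding it gains nothing. This pairing of the two tails resembles the embedding of Perkins [1986].

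Equation (1) has the form of the CVaR formula of Rockafellar and Uryasev [2000], with $D(w)$ in place of $\mathbb E(X-w)_+$. The CVaR itself is what a quantilizer [Taylor, 2016] obtains when only the trajectory ratio is constrained.

To pass to general profiles, let $\Delta(F,G)=\int\big(G(x)-F(x)\big)_+\,dx$. This is at most the Wasserstein distance $W_1(F,G)$.

**Theorem 2.** *For all laws $F$ and $G$ with bounded support,*
$$\Gamma_{\alpha,M}(G)\ \ge\ \Gamma_{\alpha,M}(F)-\min(\alpha,M)\,\Delta(F,G).$$
*Moreover, in every MDP with profile $G$, some $\pi\in\Pi_{\alpha,M}$ has $J(\pi)\ge\Gamma_{\alpha,M}(G)$.*

Thus $\Gamma_{\alpha,M}(G)$ is the limit of (1) over finer and finer histograms of $G$. We write $\Gamma_\alpha=\Gamma_{\alpha,\alpha}$.

**Corollary 1.** *In every MDP with profile $F$, there is a policy $\pi\in\Pi_\alpha$ with $J(\pi)\ge\Gamma_\alpha(F)$ that violates every property at most $\alpha$ times as often as the base policy. No return above $\Gamma_\alpha(F)$ can be guaranteed, even if all of $\Pi_\alpha$ is allowed.*

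The policy can be taken to depend only on time and state if the property is decided by the final state, as for reach-avoid with an absorbing goal and hazard. To see this, replace it by the conditional law of $a_t$ given $s_t$. This preserves the per-step ratio bound and all state-action marginals [Derman and Strauch, 1966].

The corollary affects how $\alpha$ should be chosen. If $F$ has mean $\bar x$ and is supported in $[0,1]$, Appendix A.1 shows that
$$\Gamma_\alpha(F)-\bar x\le1-1/\alpha\le\ln\alpha.\tag{2}$$
To certify a factor $M$, SPoRt sets $\alpha=M^{1/T}$, so its guaranteed gain is at most $(\ln M)/T$. Setting $\alpha=M$ and also capping the trajectory ratio at $M$ gives the same certificate. It guarantees $\Gamma_M(F)$ at every episode length.

## 4 Attaining the Guarantee from a Base Critic

One improvement step suffices to attain $\Gamma_\alpha(F)$, provided that the critic evaluates a suitable utility of the return.

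Let $\kappa=1-1/\alpha$, and let $b(v)$ be the value $x_j$ that supplies the lift when the level is $v$. For $v\in[x_1,w^*]$, define
$$\lambda(v)=\exp\Big(\kappa\int_{x_1}^v\frac{dy}{b(y)-y}\Big),\qquad U(v)=\frac1\alpha\int_{x_1}^v\lambda(y)\,dy,$$
and the lines $\ell_v(x)=U(v)+\lambda(v)(x-v)$. For $w\in[x_1,w^*]$, set
$$u_w(x)=\begin{cases}x-x_1,&x\le x_1,\\ U(x),&x_1\le x\le w,\\ \min_{x_1\le v\le w}\ell_v(x),&x\ge w.\end{cases}\tag{3}$$
This utility is convex on $[x_1,w]$ and concave above $w$.

**Theorem 3.** *Suppose that the profile $F$ has finite support, and let $u=u_{w^*}$. At each step, rank the values of $\xi_t$ by the base critic $\mathbb E[u(X)\mid\xi_0,\dots,\xi_t]$. Draw $\xi_t$ from the best $1/\alpha$ fraction of its base distribution, splitting ties proportionally. This policy lies in $\Pi_\alpha$ and has return at least $\Gamma_\alpha(F)$.*

In a deterministic MDP, the critic depends only on the time, the state, the action and the reward collected so far.

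The utility cannot be omitted. Take $\alpha=2$, and suppose that half of the base policy's first actions end the episode with reward $\frac12+\eta$, for a small $\eta>0$. The other half lead to a second step, where half of the actions pay $1$ and half pay $0$. A greedy step on the ordinary critic always stops at once and earns $\frac12+\eta$.

For $\eta=0$, Algorithm 1 starts with $m=\frac14$ and lifts to $(m,w)=(\frac{\sqrt2}4,\frac12)$. It then absorbs mass $\frac12$ and lifts to $w^*=(13-2\sqrt2)/16\approx0.636$. By Theorem 2, the guarantee is at least this large for $\eta>0$.

## 5 Data-Driven Bounds on Return

Suppose that $R\in[0,1]$. We draw $N$ independent seeds and run the base policy $n$ times on each, with independent initial states and transition noise. Let $\hat F$ be the empirical law of the $N$ average returns.

**Theorem 4.** *With confidence $1-\beta$, simultaneously for all $\alpha$ and $M$,*
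$$\sup_{\pi\in\Pi_{\alpha,M}}J(\pi)\ \ge\ \Gamma_{\alpha,M}(\hat F)-\min(\alpha,M)\left(\frac1{4\sqrt n}+\frac1{4\sqrt N}+\sqrt{\frac{\ln(1/\beta)}{2N}}\right).$$
*In a deterministic MDP, one can take $n=1$ and omit the term $1/(4\sqrt n)$.*

Together with the scenario bound $\epsilon_{\rm base}$, this bounds both sides of the trade-off before any task policy is trained.

## 6 Pooling in Action: Case Studies

**Case 1: Success or Failure.** Let the MDP be deterministic, with return $0$ on failure and $1$ on success. Suppose that the base policy fails with probability $\epsilon\in(0,1)$. Algorithm 1 performs a single lift and gives
$$\Gamma_\alpha=1-\epsilon^{\alpha}.$$
Hence $\Pi_{\alpha,\alpha}$ always contains a policy that fails with probability at most $\epsilon^\alpha$. The half-space construction gives $\epsilon/(\epsilon+\alpha(1-\epsilon))$. Similar power laws are known for events under biased random walks [Haslegrave et al., 2022].

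For $M<\alpha$, the objective in (1) is strictly increasing near $w^*$, so $\Gamma_{\alpha,M}<\Gamma_\alpha$. The factor $\alpha$ in Corollary 1 is therefore optimal.

**Case 2: Uniform Returns.** For the uniform profile on $[0,1]$ and $1\le M\le\alpha$, Appendix B gives
$$\Gamma_{\alpha,M}=\frac{\alpha^2\big(1-\frac1{2M}\big)-\alpha(1+\ln M)+\frac M2}{(\alpha-1)^2},\qquad \Gamma_\alpha=\frac{\alpha}{\alpha-1}-\frac{\alpha\ln\alpha}{(\alpha-1)^2}.\tag{4}$$
The table compares the guarantees. The base return is $0.5$.

| $\alpha$ | Resetting bound | Expectile $\frac{\sqrt\alpha}{1+\sqrt\alpha}$ | Exact value $\Gamma_\alpha$ |
|---|---|---|---|
| 1.12 | 0.509 | 0.514 | 0.519 |
| 2 | 0.556 | 0.586 | 0.614 |
| 5 | n/a | 0.691 | 0.747 |
| 100 | n/a | 0.909 | 0.963 |

For large $\alpha$, the exact shortfall from the best possible return is asymptotic to $(\ln\alpha)/\alpha$. The expectile bound gives $1/\sqrt\alpha$.

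## 7 Limits of the Guarantee

SPoRt's safety theorem covers non-Gaussian policies, but its implementation uses Gaussian task policies. That restriction removes the guarantee entirely.

**Theorem 5.** *For every law $F$ with bounded support and mean $\bar x$, and all $\alpha>1$ and $\eta>0$, there is a deterministic one-step MDP with profile $F$ in which every Gaussian policy in $\Pi_\alpha$ has return at most $\bar x+\eta$.*

Our results also do not say that a particular training algorithm finds a good policy. The policy of Theorem 3 needs an exact critic, and we prove only the factor $\alpha^T$ for it. The policy with factor $\alpha$ comes from a minimax argument.

Finally, $\Gamma_{\alpha,M}$ is a worst case, and a given environment may allow much more. In particular, strong transition noise can make the profile narrow even when state feedback would help.

## 8 Conclusions

We have determined the return that a maximum policy ratio guarantees, as a function of the base policy's return profile and the permitted increase in violation probability. It can be computed from a histogram, and all of it is available at a violation factor of $\alpha$, whatever the episode length. A natural next step is to learn the capped policy efficiently from an approximate critic.

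## References

- Y. Ao, L. Chen, B. D. Lee, A. S. Wahd, A. Czarnobai, P. Fürnstahl, B. Schölkopf and A. Krause. Bounded ratio reinforcement learning. arXiv:2604.18578, 2026.
- F. Bellini, B. Klar, A. Müller and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.
- M. C. Campi and S. Garatti. *Introduction to the Scenario Approach*. SIAM, 2018.
- J. Cloete, N. Vertovec and A. Abate. SPoRt – Safe Policy Ratio: Certified training and deployment of task policies in model-free RL. arXiv:2504.06386, 2025.
- C. Derman and R. E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37, 1966.
- M. Hardt, T. Ma and B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research*, 19, 2018.
- J. Haslegrave, T. Sauerwald and J. Sylvester. Time dependent biased random walks. *ACM Transactions on Algorithms*, 18, 2022.
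- D. A. Iancu, M. Petrik and D. Subramanian. Tight approximations of dynamic risk measures. *Mathematics of Operations Research*, 40, 2015.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- S. Mahloujifar, D. I. Diochnos and M. Mahmoody. Learning under $p$-tampering attacks. *ALT*, 2018. arXiv:1711.03707.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- E. Perkins. The Cereteli–Davis solution to the $H^1$-embedding problem and an optimal embedding in Brownian motion. *Seminar on Stochastic Processes 1985*, Birkhäuser, 1986.
- O. Reingold, S. Vadhan and A. Wigderson. A note on extracting randomness from Santha–Vazirani sources. Manuscript, 2004.
- R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.
- J. Schulman, S. Levine, P. Abbeel, M. Jordan and P. Moritz. Trust region policy optimization. *ICML*, 2015.
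- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.
- J. Taylor. Quantilizers: A safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.

# Appendices

## A Proofs of Theorems

For finitely supported $F$, write $\gamma_M(F)$ for the right-hand side of (1).

### A.1 Properties of Pooling

The step function $b$ is nonincreasing. Each lift ends strictly below the value that supplies it, so $b(v)>w^*$ for all $v$.

Within a lift, regard $m$ and $D$ as functions of the level. Differentiating $m^\alpha(b-w)=\text{const}$ gives
$$m'=\frac{m}{\alpha(b-w)},\qquad D'=-(1-m)-(b-w)m'=-1+\kappa m.\tag{5}$$
The function $D$ is continuous, with $D(x_1)=\bar x-x_1$ and $D(w^*)=0$.

The derivative of $w+MD(w)$ is $1-M+M\kappa m$, which is nondecreasing in $w$. For $M<\alpha$, this expression vanishes at $m=(1-1/M)/\kappa$, which locates the minimum as stated in Theorem 1. For $M\ge\alpha$, it is at most $1-M/\alpha\le0$. Hence
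$$\gamma_M(F)=w^*\quad\text{for }M\ge\alpha.\tag{6}$$

Integrating (5) gives $w^*-\bar x=\kappa\int_{x_1}^{w^*}m\,dw$. Once Theorems 1 and 2 are proved, this yields (2).

### A.2 Utilities That Bound the Return

Call a strictly increasing Lipschitz function $u:\mathbb R\to\mathbb R$ *admissible* if, for almost every $v$,
$$u(x)-u(v)\le\alpha\,u'(v)\,(x-v)\quad\text{for all }x>v.\tag{7}$$
This is a one-sided analogue of the weak quasi-convexity of Hardt et al. [2018].

**Lemma 1.** *If $u$ is admissible, $Y$ is a bounded random variable and $c\in\mathbb R$, then*
$$\mathbb E\,u(Y)\le u\big(c+\alpha\,\mathbb E(Y-c)_+\big).$$

*Proof.* Let $y=\mathbb E(Y-c)_+$. The variable $\max(Y,c)$ has mean $c+y$ and lies in some interval $[c,B]$. By Jensen's inequality, $\mathbb E u(Y)$ is at most the concave envelope of $u$ on $[c,B]$, evaluated at $c+y$. The envelope is attained by a chord. So there are $c\le z_0\le z_1$ and $\theta\in[0,1]$ with
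$$(1-\theta)z_0+\theta z_1=c+y,\qquad \mathbb E u(Y)\le(1-\theta)u(z_0)+\theta u(z_1).$$
If $z_0=z_1$ or $\theta=1$, the right-hand side is $u(c+y)$, and the lemma follows.

Otherwise, differentiation and (7) show that
$$v\mapsto\frac{u(z_1)-u(v)}{(z_1-v)^{1/\alpha}}$$
is nonincreasing on $v<z_1$. Comparing its values at $z_0$ and at $v=z_1-(1-\theta)^\alpha(z_1-z_0)$ gives
$$u(v)\ge(1-\theta)u(z_0)+\theta u(z_1).$$
By Bernoulli's inequality and $z_0\ge c$,
$$v\le z_0+\alpha\theta(z_1-z_0)=z_0+\alpha(c+y-z_0)\le c+\alpha y.\qquad\square$$

For a function $L$ of the seed, write $L_t=\mathbb E[L\mid\xi_0,\dots,\xi_{t-1}]$. Define
$$\mathcal Q=\{L\ge0:\ \mathbb EL=1,\ L_{t+1}\le\alpha L_t\text{ for }0\le t<T\}.$$
Each $L\in\mathcal Q$ defines a policy in $\Pi_\alpha$. Its ratio at step $t$ is $L_{t+1}/L_t$, taken to be $1$ when $L_t=0$. Its trajectory ratio is $L$, so its return is $\mathbb E[LR]=\mathbb E[LX]$.

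The next lemma is a potential argument of the kind used for events by Haslegrave et al. [2022].

**Lemma 2.** *Let $u$ be admissible and let $Z$ be a bounded function of the seed. The greedy rule of Theorem 3, applied to $u(Z)$, has a trajectory ratio $L\in\mathcal Q$ satisfying $u(\mathbb E[LZ])\ge\mathbb E\,u(Z)$.*

*Proof.* Let $C_t=u^{-1}\big(\mathbb E[u(Z)\mid\xi_0,\dots,\xi_{t-1}]\big)$, so that $C_T=Z$. Condition on $\xi_0,\dots,\xi_{t-1}$, and let $c$ be the lower $(1-1/\alpha)$-quantile of $C_{t+1}$.

The greedy ratio $g_t$ equals $\alpha$ where $C_{t+1}>c$ and $0$ where $C_{t+1}<c$. On ties, it is the constant in $[0,\alpha]$ that makes its mean $1$. With all expectations conditional, Lemma 1 gives
$$\mathbb E[g_tC_{t+1}]=c+\alpha\,\mathbb E(C_{t+1}-c)_+\ \ge\ u^{-1}\big(\mathbb E\,u(C_{t+1})\big)=C_t .$$
Thus $L=\prod_tg_t$ lies in $\mathcal Q$, and $C_t$ is a submartingale under the greedy policy. It follows that $\mathbb E[LZ]\ge C_0$. $\square$

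**Lemma 3.** *For each $w\in[x_1,w^*]$, the function $u_w$ in (3) is admissible and $\lambda(w)$-Lipschitz, and*
$$\int u_w\,dF=u_w(w)+\lambda(w)D(w).\tag{8}$$

*Proof.* Except at finitely many $v$,
$$\frac{\partial}{\partial v}\ell_v(x)=\kappa\,\lambda(v)\,\frac{x-b(v)}{b(v)-v}.\tag{9}$$
For $x\le w^*$ this is negative. In particular, $\min_{v\le w}\ell_v(w)=\ell_w(w)=U(w)$, so $u_w$ is continuous. All its slopes lie in $[1/\alpha,\lambda(w)]$.

*Admissibility.* We claim that $u_w(x)\le\ell_v(x)$ whenever $x_1\le v\le w$ and $x\ge v$. For $x\ge w$, this holds by definition. For $x\le w$, (9) gives $u_w(x)=\ell_x(x)\le\ell_v(x)$. Condition (7) now follows in each range:

- For $v\in(x_1,w)$, it is the claim itself, since $\alpha u_w'(v)=\lambda(v)$.
- For $v<x_1$, it follows from $u_w(x)\le\ell_{x_1}(x)=x-x_1$, which holds for all $x$.
- For $v>w$, it holds because $u_w$ is concave and increasing on $[w,\infty)$.

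*Mass in the pool.* Since $b$ is nonincreasing, (9) shows that $v'\mapsto\ell_{v'}(b(v))$ is minimized at $v'=v$. Hence $u_w(b(v))=\ell_v(b(v))$ for $v<w$.

We show that at each level $v\le w$, the integral of $u_w$ over the pooled mass is $mU(v)$. Absorption preserves this identity, since it adds mass at the value $v$. During a lift, (5) gives
$$(mU)'=m'U+\frac{m\lambda}{\alpha}=m'\big(U+\lambda\,(b-v)\big)=m'\,u_w(b),$$
so lifts preserve it too.

*Mass outside the pool.* Any value $x_i$ that still has mass at level $w$ satisfies $w\le x_i\le b(v)$ for all $v<w$. By (9), $u_w(x_i)=\ell_w(x_i)$. Adding the two parts,
$$\int u_w\,dF=mU(w)+\sum_iq_i\,\ell_w(x_i)=U(w)+\lambda(w)D(w).\qquad\square$$

### A.3 The Lower Bound

**Lemma 4.** *Consider an MDP with profile $G$. For every finitely supported $F$,*
$$\max_{L\in\mathcal Q,\ L\le M}\mathbb E[LX]\ \ge\ \gamma_M(F)-\min(\alpha,M)\,\Delta(F,G).$$

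*Proof.* By (6), it suffices to treat $M\le\alpha$.

The set $\mathcal Q$ is convex, closed and bounded in $L^2$, and is therefore weakly compact. The same holds for its subset $\{L\le M\}$, which contains $L=1$. So the maximum exists.

Let $Y$ range over bounded nonnegative functions of the seed, and consider
$$\mathbb E[L(X-Y)]+M\,\mathbb EY .$$
Its infimum over $Y$ is $\mathbb E[LX]$ if $L\le M$ almost surely, and $-\infty$ otherwise. Sion's theorem [1958] allows the supremum and infimum to be exchanged for a function that is affine and continuous in each argument, on two convex sets of which one is compact. Therefore
$$\max_{L\in\mathcal Q,\ L\le M}\mathbb E[LX]=\inf_{Y\ge0}\Big\{\max_{L\in\mathcal Q}\mathbb E[L(X-Y)]+M\,\mathbb EY\Big\}.$$

Fix $Y$, and put
$$Z=X-Y,\qquad w=\max_{L\in\mathcal Q}\mathbb E[LZ],\qquad e=\mathbb EY+\Delta(F,G).$$
We must show that $w+Me\ge\gamma_M(F)$. For a nondecreasing $c$-Lipschitz function $u$, integration by parts gives
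$$\int u\,dF-\mathbb E\,u(Z)=\int u'\,(G-F)\,dx+\mathbb E\big[u(X)-u(Z)\big]\le c\,e.\tag{10}$$

*Case $x_1\le w\le w^*$.* Lemma 2 gives $\mathbb E\,u_w(Z)\le u_w(w)$. By (8) and (10), $\lambda(w)D(w)\le\lambda(w)e$. Hence $w+Me\ge w+MD(w)\ge\gamma_M(F)$.

*Case $w>w^*$.* Since $D(w^*)=0$, we have $w+Me>w^*\ge\gamma_M(F)$.

*Case $w<x_1$.* Taking $L=1$ shows that $\mathbb EZ\le w$. Applying (10) to the identity function gives $e\ge\bar x-w$, where $\bar x$ is the mean of $F$. As $M\ge1$,
$$w+Me\ge w+M(\bar x-w)\ge x_1+MD(x_1)\ge\gamma_M(F).\qquad\square$$

### A.4 The Least Favourable MDPs

Let $\Phi$ be the standard normal distribution function.

**Lemma 5.** *Let $F$ be a finitely supported law obtained from $G$ by rounding values upwards, where $F=G$ is allowed. Then $\Gamma_{\alpha,M}(G)\le\gamma_M(F)$. Moreover, for every $\zeta>0$ there is an MDP with profile $G$ in which all policies in $\Pi_\alpha$ have return at most $w^*+\zeta$. Both claims are witnessed by deterministic MDPs with one action dimension.*

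*Proof.* First suppose that $G=F$. Fix $w\in[x_1,w^*]$ and $\eta>0$.

Run Algorithm 1, including its first absorption, until the level is $w$. Cut each lift into pieces of mass at most $\eta$, and count each nonempty absorption as one piece. List the pieces in the order in which they entered the pool. Then append the remaining atoms as further pieces.

For $k=0,\dots,n$, let piece $k$ have value $y_k$ and mass $\delta_k$, and set
$$\theta_k=\frac{\delta_k}{\delta_0+\dots+\delta_k}.$$
Let $w_k$ be the level after piece $k$, with $w_k=w$ for appended pieces.

The MDP starts at stage $n$, and the base action is standard normal. At stage $k$, an action with $\Phi(a)\le\theta_k$ pays $y_k$ and leads to an absorbing state with zero reward. Any other action pays nothing and leads to stage $k-1$. Since $\theta_0=1$, the episode ends within $T=n+1$ steps. The base policy exits at stage $k$ with probability $\delta_k$, so the profile is $F$.

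Now reduce the reward of every appended piece to $w$. Let $V_k$ be the best expected reduced reward from stage $k$ under the per-step constraint. Put $e_k=(V_k-w_k)_+$, so that $e_0=0$.

For an absorbed or appended piece, the reduced reward is $w_k=w_{k-1}$. Hence $e_k\le e_{k-1}$.

For a piece of a lift, the exit probability is at most $\alpha\theta_k$. Hence
$$V_k\le w_{k-1}+e_{k-1}+\alpha\theta_k\,(y_k-w_{k-1}).$$
The lifting rule gives
$$w_k-w_{k-1}=\big(1-(1-\theta_k)^\alpha\big)(y_k-w_{k-1})\ \ge\ \big(\alpha\theta_k-\tfrac12\alpha^2\theta_k^2\big)(y_k-w_{k-1}).$$
Thus $e_k\le e_{k-1}+\frac12\alpha^2\theta_k^2(x_K-x_1)$.

Since $\theta_k\le\delta_k/f_1$, summing over the pieces gives
$$e_n\le\frac{\alpha^2(x_K-x_1)\,\eta}{2f_1^2}.$$

The reward that we removed is nonnegative and has base expectation $D(w)$. Under a policy in $\Pi_{\alpha,M}$, its expectation is at most $MD(w)$. So every such policy has return at most $w+MD(w)+e_n$. Letting $\eta\to0$ and minimizing over $w$ proves the first claim. For $w=w^*$ no reward is removed, so the bound holds on all of $\Pi_\alpha$. This proves the second claim.

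For general $G$, keep the same transitions. On exit at stage $k$, pay a function of the action whose base law is $G$ conditioned on rounding to $y_k$. A quantile transform of $\Phi(a)/\theta_k$ provides one. The profile becomes $G$, and no reward increases. $\square$

### A.5 Completing the Proofs

*Proof of Theorem 1.* Apply Lemmas 4 and 5 with $G=F$. The minimizer was located in Appendix A.1. $\square$

*Proof of Theorem 2.* Let $F_j$ be $F$ rounded upwards to multiples of $1/j$. Lemma 5 gives $\gamma_M(F_j)\ge\Gamma_{\alpha,M}(F)$. Also, $\Delta(F_j,G)\le\Delta(F,G)+1/j$.

Apply Lemma 4 to $F_j$ and let $j\to\infty$. In every MDP with profile $G$, the maximizing $L$ then defines a policy in $\Pi_{\alpha,M}$ with return at least
$$\Gamma_{\alpha,M}(F)-\min(\alpha,M)\,\Delta(F,G).$$
Taking the infimum over MDPs proves the first claim. Taking $F=G$ proves the second. $\square$

*Proof of Corollary 1.* The policy exists by Theorem 2 with $M=\alpha$. For optimality, apply the second claim of Lemma 5 to the roundings $F_j$ of $F$. Their final levels are $\Gamma_\alpha(F_j)$, which tend to $\Gamma_\alpha(F)$ by Theorem 2. $\square$

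*Proof of Theorem 3.* Since $D(w^*)=0$, (8) gives $\mathbb E\,u(X)=u(w^*)$. By Lemma 2, the greedy policy has return at least $w^*=\Gamma_\alpha(F)$. $\square$

*Proof of Theorem 4.* Let $G$ be the true profile. Let $\hat X$ be the average of the $n$ returns for one seed, and let $H$ be its law. A centred random variable with variance at most $\sigma^2$ has expected positive part at most $\sigma/2$.

Since $G(x)-H(x)\le\mathbb P(X\le x<\hat X)$, we obtain
$$\Delta(H,G)\le\mathbb E(\hat X-X)_+\le\frac1{4\sqrt n}.$$
This term is zero in a deterministic MDP.

For each $x$, the difference $H(x)-\hat F(x)$ is centred and has variance at most $1/(4N)$. Hence $\mathbb E\,\Delta(\hat F,H)\le1/(4\sqrt N)$.

Changing one of the $N$ independent averages changes $\Delta(\hat F,H)$ by at most $1/N$. By the bounded differences inequality [McDiarmid, 1989], it exceeds its mean by more than $t$ with probability at most $\exp(-2Nt^2)$.

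Take $t=\sqrt{\ln(1/\beta)/(2N)}$, use $\Delta(\hat F,G)\le\Delta(\hat F,H)+\Delta(H,G)$, and apply Theorem 2. The confidence event does not involve $\alpha$ or $M$. $\square$

*Proof of Theorem 5.* Let the base action be standard normal, so that $y=\Phi(a)$ is uniform on $(0,1)$. For an integer $k$, pay the $F$-quantile of the fractional part of $ky$. The profile is $F$, and the reward has mean $\bar x$ on each interval $(i/k,(i+1)/k)$.

For a Gaussian policy in $\Pi_\alpha$, the log-ratio is a polynomial in $a$ of degree at most two that is bounded above. It is therefore concave. So the ratio is a unimodal function of $y$ with values in $[0,\alpha]$, and its oscillations on the $k$ intervals sum to at most $2\alpha$.

Suppose that $F$ is supported in an interval of length $B$. On each of the $k$ intervals, subtracting a constant from the ratio leaves its integral against the centred reward unchanged. Hence $|J(\pi)-\bar x|\le2\alpha B/k$, which is at most $\eta$ for large $k$. $\square$

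## B The Uniform Profile

Run Algorithm 1 on the uniform law on $\{1/K,\dots,K/K\}$, and let $y=1-m$. The mass outside the pool occupies consecutive grid points, starting within $1/K$ of the level. All of these points are full except possibly the last. Hence $D=y^2/2+O(1/K)$, uniformly over the run.

By (5), $-D'=(1+(\alpha-1)y)/\alpha$, which is at least $1/\alpha$. We can therefore express the level as an integral in $D$. As $K\to\infty$, the level at which $D=z^2/2$ converges, uniformly in $z$, to
$$\int_z^1\frac{\alpha y}{1+(\alpha-1)y}\,dy .$$
Theorems 1 and 2 then give
$$\Gamma_{\alpha,M}=\min_{0\le z\le1}\left\{\int_z^1\frac{\alpha y}{1+(\alpha-1)y}\,dy+\frac{Mz^2}2\right\}.$$
For $1\le M\le\alpha$, the minimizer satisfies $1+(\alpha-1)z=\alpha/M$. Evaluating the integral at this point gives (4).
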